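# FIXED POINTS OF SELF-CORRECTION IN FINITE SAMPLES: NO CENSORING IS THE WORST CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-correction recalibrates a survival model by composing its predicted distribution functions with the D-calibration map. This map has a population version and a sample version. We ask how far a fixed point of one can be from a fixed point of the other, and find that uncensored data are the worst case in both directions. If a model is D-calibrated in the population, its upward and downward calibration errors on $n$ censored observations are jointly stochastically smaller than those of $n$ uncensored uniform variables. The exact critical values of Kolmogorov, Smirnov and Kuiper are therefore valid at every sample size. Conversely, if pooled self-correction is iterated to convergence on $n$ observations, each one-sided population error is stochastically smaller than Smirnov's statistic. The population KS-cal then exceeds $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. Neither result requires independent censoring, a time horizon, or a bound on the censoring rate.

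## 1 INTRODUCTION

D-calibration (Haider et al., 2020) checks whether predicted probabilities at the event times are uniform. It spreads each censored observation over the probabilities that remain possible. Anonymous (2026) turned this diagnostic into a procedure, *self-correction*, which applies the resulting calibration curve to the predictions and can be repeated. D-calibrated models are its fixed points.

Their convergence theorem concerns the population map on a horizon $[0,\tau]$, and it weakens as the probability of censoring before $\tau$ approaches one. Their implementation, CoSC, takes a single step, partly out of concern that estimation error accumulates when a sample is reused. This raises two questions. How much can the sample map move a model that needs no correction? How miscalibrated can a model be after the sample map has stopped moving it?

One might expect both answers to deteriorate under censoring, as bounds for the Kaplan–Meier (KM) estimator do. We show that they do not. Our contributions are as follows:

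1. For a D-calibrated model, the pair of one-sided sample errors is dominated by its uncensored counterpart in the bivariate stochastic order (Theorem 1). This identifies the exact distribution-free critical value of KS-cal for every $n$.
2. After infinitely many pooled corrections on one sample, each one-sided population error is dominated by Smirnov's statistic (Theorem 2). No fixed number of corrections has this property.
3. A localized version of the procedure satisfies explicit bounds on its conditional calibration error and on its distance from the true conditional distribution, without a horizon (Corollary 2).

All proofs are in the appendices.

## 2 RELATED WORK

**Evaluation** Haider et al. (2020) observed that censoring inflates the $p$-values of their binned test, and Simonsen & Waagepetersen (2025) studied this conservativeness. KS-cal was developed by J. Park et al. (2025a;b). The sharpest earlier bound we know for it comes from the inequality of Nguyen et al. (2024) for monotone losses, which gives a tail of $2e\cdot e^{-2n\epsilon^2}$. Theorem 1 replaces this with Kolmogorov's exact tail. Guilbaud (1988) obtained exact tests for censored data using different statistics.

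**Post-processing** Without censoring, pooled self-correction is the method of Kuleshov et al. (2018), and the inequality of Massart (1990) controls its error. With censoring, the D-calibration guarantees for the KM estimator and for conformal post-processing are asymptotic (Haider et al., 2020; Qi et al., 2024a;b). The iteration goes back to Efron (1967), and Bačák (2026) gives an elementary proof of its convergence.

**Concentration under censoring** For independent censoring with distribution function $G$, Bitouzé et al. (1999) proved
$$\mathbb P\big(\sqrt n\,\|(1-G)(\hat F_{\rm KM}-F)\|_\infty>\lambda\big)\le 2.5e^{-2\lambda^2+C\lambda}.$$
Wellner (2007) bounded $C$. Goldberg (2019) and Bladt et al. (2026) give related inequalities. These results concern the error in estimating $F$. We study the calibration error and determine its worst-case distribution.

**Monotone couplings** We grow a random path by splitting it into parts and showing that each part grows. We borrow this scheme from work on random trees (Luczak & Winkler, 2004; Fleurat, 2024). We also use the ballot theorem (Takács, 1967) and the decomposition of a path at its records (Feller, 1971, Chapter XII).

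## 3 BACKGROUND

### 3.1 D-calibration and KS-cal

We observe covariates $\boldsymbol Z$, a time $Y=\min(T,C)$ and an indicator $\delta=\mathbb I(T\le C)$. A model $\hat F_{\boldsymbol z}$ has been fitted on separate data, and $U=\hat F_{\boldsymbol Z}(Y)$. For $x\in[0,1)$, let
$$q(x;u,\delta)=\mathbb I(u\le x)\Big\{\delta+(1-\delta)\frac{x-u}{1-u}\Big\}.$$
For nondecreasing $\Phi$, the population and sample calibration maps of the model $\Phi\circ\hat F_{\boldsymbol z}$ are
$$H_\Phi(x)=\mathbb E\,q(x;\Phi(U),\delta),\qquad \hat H_\Phi(x)=\frac1n\sum_{i=1}^n q(x;\Phi(U_i),\delta_i).$$
Both are set to 1 at $x=1$. The expectation is over a new observation with $\Phi$ held fixed. We omit the subscript when $\Phi$ is the identity.

A model is *D-calibrated* if $H(x)=x$ for all $x$. It is *conditionally* D-calibrated if this holds given $\boldsymbol Z$. Define
$$\Delta^\pm(H)=\sup_x\,[\pm\{H(x)-x\}]_+,\qquad \Delta(H)=\max\{\Delta^+(H),\Delta^-(H)\}.$$
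Then $\Delta(\hat H)$ is KS-cal and $\Delta(H)$ is its population value.

Let $D_n^\pm$ be the values of $\Delta^\pm$ for the empirical distribution function of $n$ independent uniform variables. For random vectors, $\xi\le_{\rm st}\xi'$ means that $\mathbb Ef(\xi)\le\mathbb Ef(\xi')$ for every bounded, coordinatewise nondecreasing $f$.

### 3.2 Self-correction

Pooled self-correction is the iteration
$$\Phi^{(0)}(u)=u,\qquad \Phi^{(k+1)}=\hat H_{\Phi^{(k)}}\circ\Phi^{(k)}.\tag{1}$$
It is the iteration of Anonymous (2026) with equal kernel weights. Section 4.3 restores the dependence on covariates.

## 4 FIXED POINTS IN FINITE SAMPLES

### 4.1 A population fixed point evaluated on a sample

**Theorem 1.** *Let $(U_i,\delta_i)$, $i\le n$, be independent, with $\mathbb E\,q(x;U_i,\delta_i)=x$ for all $i$ and all $x\in[0,1)$. Then*
$$\big(\Delta^+(\hat H),\Delta^-(\hat H)\big)\le_{\rm st}(D_n^+,D_n^-),$$
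*with equality in distribution when there is no censoring.*

Jensen's inequality gives this comparison for convex $f$, because $\hat H$ can be written as a conditional expectation of an empirical distribution function. Tail probabilities require more. We deduce the theorem from a property of the bridge
$$\mathcal B_r(y):\quad \tau\mapsto y+\sum_{i=1}^r\mathbb I(\xi_i\le\tau)-(r+y)\tau,\qquad \tau\in[0,1],$$
where the $\xi_i$ are independent and uniform. It travels from $y$ to $0$ with $r$ unit jumps. For two random paths, write $\mathcal B\preceq\mathcal B'$ if they can be coupled so that $\inf\mathcal B'\le\inf\mathcal B$ and $\sup\mathcal B\le\sup\mathcal B'$.

**Proposition 1.** *For every real $y$ and integer $r\ge0$, $\mathcal B_r(y)\preceq\mathcal B_{r+1}(y)$.*

Censoring a subject leaves the current calibration error unchanged and removes one jump from the rest of the bridge. By Proposition 1, this shrinks both extremes at once.

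**Corollary 1.** *For i.i.d. data, reject D-calibration when KS-cal exceeds the $(1-\alpha)$-quantile of Kolmogorov's statistic $\max(D_n^+,D_n^-)$. The largest rejection probability of this test under the null hypothesis is exactly $\alpha$. The same holds for $\Delta^++\Delta^-$ with the quantile of Kuiper's statistic $D_n^++D_n^-$. Under conditional D-calibration, both tests remain valid on any subsample selected using only $\boldsymbol Z_1,\dots,\boldsymbol Z_n$, with $n$ replaced by its size.*

The last claim follows by conditioning on the covariates. Since $\Delta(\hat H)$ bounds the change made by one step of (1), the corollary also supplies a stopping test on fresh data.

### 4.2 A sample fixed point evaluated on the population

We now allow an arbitrarily miscalibrated model and assume the following.

**A.1.** The pairs $(U_i,\delta_i)$ are i.i.d., and $U<1$ almost surely.

**A.2.** $\mathbb P(U=u,\delta=1)=0$ for every $u$.

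Let $U_{(n)}=\max_iU_i$. A *product-limit map* is a nondecreasing function into $[0,1]$ that agrees on $[0,U_{(n)}]$ with the KM distribution function of the pairs $(U_i,\delta_i)$. The next statement is essentially due to Efron (1967) and Bačák (2026).

**Proposition 2.** *The iteration (1) converges to the product-limit map that is linear on $[U_{(n)},1]$ and equals 1 at 1.*

The limit can therefore be computed by sorting the sample once.

**Theorem 2.** *Under A.1 and A.2, every product-limit map $\hat\Phi$ satisfies*
$$\Delta^+(H_{\hat\Phi})\le_{\rm st}D_n^+\qquad\text{and}\qquad\Delta^-(H_{\hat\Phi})\le_{\rm st}D_n^+,$$
*with equality in distribution when there is no censoring. Consequently, for all $n$ and $\epsilon>0$,*
$$\mathbb P\{\Delta(H_{\hat\Phi})>\epsilon\}\le 2e^{-2n\epsilon^2}.$$

The theorem assumes nothing about the dependence between $T$ and $C$. This matters even when they are independent given $\boldsymbol Z$, because pooling generally makes $\hat F_{\boldsymbol Z}(T)$ and $\hat F_{\boldsymbol Z}(C)$ dependent.

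**A fixed number of steps is not enough** Let $(U,\delta)=(0,0)$ with probability $c$. Otherwise let $\delta=1$ and let $U$ have a continuous distribution function $K$. The population iteration is $\Phi^{(k+1)}=(1-c)K+c\,\Phi^{(k)}$. Even with infinite data, the KS-cal after $k$ steps is
$$(1-c)c^k\sup_u|K(u)-u|.$$
For $k=1$ this can be arbitrarily close to $1/4$.

### 4.3 Conditional calibration

Fix a query $\boldsymbol z$ and a weight function $w$ with values in $[0,1]$, such as a Laplacian kernel centered at $\boldsymbol z$. Retain observation $i$ independently with probability $w(\boldsymbol Z_i)$, as in the rejection sampling of S. Park et al. (2022). Run (1) to its limit $\hat\Phi$ on the $N$ retained observations, and set $\hat F^*_{\boldsymbol z}=\hat\Phi\circ\hat F_{\boldsymbol z}$.

Let $H^*_{\boldsymbol z}$ be the calibration map of $\hat F^*_{\boldsymbol z}$ given $\boldsymbol Z=\boldsymbol z$. Let $\beta_{\boldsymbol z}$ be the total variation distance between the law of a retained pair $(U,\delta)$ and the law of $(U,\delta)$ given $\boldsymbol Z=\boldsymbol z$. This term collects the smoothing and dimension-reduction errors.

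**Corollary 2.** *Assume A.1 and A.2. Given $N\ge1$, with probability at least $1-\alpha$,*
$$\Delta(H^*_{\boldsymbol z})\le\epsilon:=\sqrt{\frac{\log(2/\alpha)}{2N}}+\beta_{\boldsymbol z}.$$
*Suppose also that, given $\boldsymbol Z=\boldsymbol z$, the times $T$ and $C$ are independent with distribution functions $F_{\boldsymbol z}$ and $G_{\boldsymbol z}$. Then, on the same event,*
$$|\hat F^*_{\boldsymbol z}(t)-F_{\boldsymbol z}(t)|\le\frac{1+G_{\boldsymbol z}(t)}{1-G_{\boldsymbol z}(t)}\,\epsilon\qquad\text{for all $t$ with }G_{\boldsymbol z}(t)<1.$$

## 5 NUMERICAL IMPLICATIONS

We report no experiments, but the constants are easy to compare. At level $0.05$, the monotone-loss inequality gives the KS-cal threshold $1.53/\sqrt n$. Theorem 1 gives the exact Kolmogorov quantile, which is below $1.36/\sqrt n$ and cannot be lowered.

The simulations of Anonymous (2026) use 2,000 calibration observations and censoring rates of 30%, 60% and 90%. At that sample size, under A.1 and A.2, the limit of (1) has population KS-cal below $0.031$ with probability at least $0.95$, at all three rates.

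## 6 CONCLUSION

Censoring does not raise the worst-case sampling error of D-calibration, either when a calibrated model is evaluated or when a miscalibrated one is corrected to convergence. Its cost appears when calibration error is converted into error in the distribution function.

Two questions remain open. Theorem 2 treats the two sides separately, and we have not proved the joint domination of Theorem 1 in that setting. Also, Corollary 2 uses thinning and one map per query. It does not cover the iteration in which every calibration point is updated by its own kernel-weighted map.

# APPENDIX

## A STANDARD TOOLS

Write $|\cdot|$ for volume. For $b\ge0$, let
$$\mathcal P_k(v;a,b)=\{t\in\mathbb R^k:\ b\le t_1\le\dots\le t_k\le v,\ \ t_j\ge ja\text{ for all }j\}.$$

**T1 (ballot formula).** If $v\ge ka\ge0$, then $|\mathcal P_k(v;a,0)|=(v-ka)v^{k-1}/k!$. This follows by induction, integrating over $t_k$.

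**T2 (association).** Under the uniform law on a set closed under coordinatewise minima and maxima, nondecreasing functions are nonnegatively correlated (Karlin & Rinott, 1980). Hence conditioning a uniform point of $\mathcal P_k$ on an increasing event makes it stochastically larger. Conditioning on a decreasing event makes it smaller.

**T3 (splitting).** If $\xi\le_{\rm st}\xi'$ and $c-\xi\le_{\rm st}c+1-\xi'$, the quantile coupling gives $\xi\le\xi'\le\xi+1$.

**T4 (single crossing).** If the density of $\xi'$ minus that of $\xi$ is first nonpositive and then nonnegative, then $\xi\le_{\rm st}\xi'$. This applies when the likelihood ratio is nondecreasing, a property preserved when both densities are reweighted by the same function.

## B POPULATION FIXED POINTS

### B.1 Proof of Theorem 1 from Proposition 1

Consider one pair $(U,\delta)$, and let $\nu(du)=\mathbb P(U\in du,\delta=0)$. The hypothesis says that
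$$\mathbb P(U>x)=(1-x)\{1-K(x)\},\qquad K(x)=\int_{[0,x]}\frac{\nu(du)}{1-u}.$$
Thus $K\le1$. Let $B$ have distribution function $K$ on $[0,1)$, with its remaining mass at 1, and let $A$ be an independent uniform variable. The pair $(\min(A,B),\mathbb I(A\le B))$ has the same survival function and the same measure $\nu$ as $(U,\delta)$, so it has the same law.

Represent every observation in this way and condition on $B_1,\dots,B_n$. If all $B_i=1$, there is no censoring. It therefore suffices to show that replacing the largest value $B_k<1$ by 1 makes $(\Delta^+,\Delta^-)$ stochastically larger.

Condition on all the values $\min(A_i,B_k)$. The processes $n\{\hat H(x)-x\}$ before and after the replacement agree on $[0,B_k]$. Call their common value at $B_k$ by $y$. If $A_k\le B_k$, they agree everywhere.

Otherwise, let $r$ count the subjects with $B_i=1$ and $A_i>B_k$ before the replacement. Their $A_i$ are independent and uniform on $(B_k,1)$. On $[B_k,1)$, every other subject contributes an affine function of $x$ with limit 1 at $x=1$. After rescaling time, the remaining process is thus $\mathcal B_r(y)$ before the replacement and $\mathcal B_{r+1}(y)$ after it. Proposition 1 completes the proof. □

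### B.2 First-passage paths

We turn to Proposition 1. If $r+y\le0$, then $\mathcal B_r(y)$ is monotone and the claim is immediate. Assume $\ell=r+y>0$, and rescale time to $[0,\ell]$, so that paths have slope $-1$ between jumps. The *volume* of a set of paths is the Lebesgue measure of their ordered jump times. A single path without jumps has volume 1.

The set of all bridges has volume $\pi_r(y)=(r+y)^r/r!$, and we put $\pi_0(0)=1$. Let $g_r(y)$ be the volume of the bridges that avoid 0 during $(0,\ell)$, and let $\mathcal F_r(y)$ be uniform on them.

For $y>0$, a half-turn of the graph maps these paths to paths that stay below their initial level and end $y$ below it. By T1, and by splitting at a first passage,
$$g_r(y)=\frac{y(r+y)^{r-1}}{r!},\qquad\sum_i g_i(y)g_{r-i}(y')=g_r(y+y')\qquad(y,y'>0).\tag{2}$$

For $y=-d\le0$, the path $\mathcal F_r(-d)$ is negative until it jumps over 0 at some time $\sigma$. It is positive for the remaining time $s=\ell-\sigma$. The negative piece has $k=\lceil\sigma+d\rceil-1$ jumps, and their times, shifted by $d$, range over $\mathcal P_k(\sigma+d;1,d)$. Its volume is $\phi_d(\sigma)=\Omega_k(\sigma+d)$, where
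$$\Omega_0(v)=\mathbb I(v>d),\qquad\Omega_{k+1}(v)=\int_{k+1}^v\Omega_k(t)\,dt.$$
The positive piece is a half-turn of a negative piece with $d=0$. Hence $\sigma$ has density
$$\phi_d(\sigma)\,\phi_0(\ell-\sigma)/g_r(-d),\qquad0<\sigma<\ell,\tag{3}$$
and the two pieces are independent and uniform given $\sigma$.

**Lemma 1.** *The depth of the negative piece is stochastically nondecreasing in $\sigma$. The height of the positive piece is stochastically nondecreasing in $s$.*

*Proof.* Put $v=\sigma+d$. The depth is $v\le1$ if $k=0$, and is $\max_{j\le k}(t_j-j+1)\ge1$ otherwise. By T2, a uniform point of $\mathcal P_k(v;1,d)$ increases stochastically with $v$. This settles the comparison when both pieces have $k$ jumps.

If the longer piece has more jumps, condition on its coordinate $t_{k+1}\ge k+1\ge v$. Its first $k$ coordinates are then uniform on $\mathcal P_k(t_{k+1};1,d)$, and the same comparison applies. The second claim follows by a half-turn. □

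**Lemma 2.** *For $\lambda>0$, the set $\{\sigma>0:\phi_d(\sigma+1)\le\lambda\phi_d(\sigma)\}$ is an interval.*

*Proof.* Let $v_0=(d-1)_+$, and let $E_k(v)=\Omega_{k+1}(v+1)-\lambda\Omega_k(v)$ for $v>k$. Then $E_k$ vanishes for $v\le v_0$, and $E_{k+1}(v)=\int_{k+1}^vE_k$. For $v>v_0$, put $f_k(v)=E_{\min(k,\lceil v\rceil-1)}(v)$. For large $k$,
$$f_k(\sigma+d)=\phi_d(\sigma+1)-\lambda\phi_d(\sigma).$$
It suffices to show that no $f_k$ has three points $v_1<v_2<v_3$ at which it is respectively positive, nonpositive and positive.

This holds for $f_0(v)=v-v_0-\lambda\mathbb I(v>d)$. With $c=\max(k+1,v_0)$, we have $f_{k+1}(v)=f_k(v)$ for $v\le c$ and $f_{k+1}(v)=\int_c^vf_k$ for $v>c$. Suppose $f_{k+1}$ has such a triple. Keep each $v_i\le c$. For each $v_i>c$, integrate $f_k$ up to $v_i$, starting from $c$ or from the preceding point of the triple, whichever is larger. This integral is positive for $i=1,3$ and nonpositive for $i=2$. Each of these intervals therefore contains a point where $f_k$ has the required sign. So $f_k$ has such a triple too, and induction finishes the proof. □

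**Lemma 3.** *Let $d\ge0$, $\ell=r-d>0$ and $\lambda=g_{r+1}(-d)/g_r(-d)$. Then*

(a) $\lambda\le\pi_{r+1}(-d)/\pi_r(-d)$;

(b) $\lambda\ge\phi_d(\ell+1)/\phi_d(\ell)$;

(c) $\lambda\ge\phi_0(s+1)/\phi_0(s)$ *for* $0<s\le\ell$.

*Proof.* Let $\Sigma_k$ be a sum of $k$ independent uniform variables. For $d<k\le r$, let
$$e_{r,k}=g_{r-k}(k-d)=\frac{(k-d)\,\ell^{\,r-k-1}}{(r-k)!}.$$
We claim that
$$\begin{aligned}\pi_r(-d)&=\sum_k\mathbb P(\Sigma_k>d)\,e_{r,k},\\ g_r(-d)&=\sum_k\mathbb P(\Sigma_{k-1}\le d<\Sigma_k)\,e_{r,k},\\ \phi_d(\ell)&=\sum_k\mathbb P(d-1<\Sigma_{k-1}\le d)\,e_{r,k}.\end{aligned}\tag{4}$$

Cut a bridge at the jumps that set a new maximum. Suppose that these raise the maximum by $\theta_1,\dots,\theta_k\in(0,1)$, where necessarily $\sum\theta_i>d$. The piece before the $i$th record stays below its initial level and ends $1-\theta_i$ below it. The final piece does the same with $\sum\theta_i-d$. These descents total $k-d$, and the pieces contain $r-k$ jumps. By (2), their combined volume is $e_{r,k}$. Passing from jump times to the $\theta_i$ and the times within the pieces has unit Jacobian. Integration over $\theta$ gives the first identity.

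For the second identity, stop at the first record above 0. The final piece is then a first-passage path from $\sum\theta_i-d$. For the third, note that $\phi_d(\ell)$ counts negative paths from $-d$ to $-1$ with $r-1$ jumps. Such a path with $k-1$ records has its maximum in $(-1,0]$, and its descents again total $k-d$. This proves (4).

With $j=r-k<\ell$,
$$\frac{e_{r+1,k}}{e_{r,k}}=\frac{(\ell+1)^j}{(j+1)\ell^{\,j-1}}.\tag{5}$$
Increasing $k$ by one multiplies this ratio by $\ell(j+1)/\{(\ell+1)j\}\ge1$. By T4, for any fixed positive weights $w_k$, the law proportional to $w_ke_{r,k}$ increases stochastically with $r$.

For $d=0$, (4) gives $g_r(0)=\phi_0(r)=r^{r-1}/r!$, and (a) and (b) follow directly. Let $d>0$. The variables $\Sigma_k$ increase in likelihood ratio with $k$, because their densities are log-concave and the summands are nonnegative. By T4,

- $\mathbb P(\Sigma_{k-1}\le d\mid\Sigma_k>d)$ is nonincreasing in $k$;
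- $\mathbb P(\Sigma_k>d\mid d-1<\Sigma_{k-1}\le d)$ is nondecreasing in $k$.

By (4), $g_r(-d)/\pi_r(-d)$ and $g_r(-d)/\phi_d(r-d)$ are the means of these two sequences under laws of the form above. This proves (a) and (b).

For (c), T1 gives
$$\frac{\phi_0(s+1)}{\phi_0(s)}=\frac{(s+1)^j}{(j+1)s^{j-1}},\qquad j=\lceil s\rceil-1.$$
This function is continuous, and its logarithmic derivative $(s-j+1)/\{s(s+1)\}$ is positive. Its value at $s=\ell$ is the smallest of the ratios (5), which is at most $\lambda$ by (4). □

**Lemma 4.** *If $r+y>0$, then $\mathcal F_r(y)\preceq\mathcal F_{r+1}(y)$.*

*Proof.* Let $y>0$, so that both infima are 0. For $r\ge1$, the position just before the first jump has distribution function $g_r(\cdot)/g_r(y)$ on $(0,y)$. It increases stochastically with $y$. It also increases with $r$, because $g_{r+1}/g_r$ is an increasing function by (2). After a first jump from $y'$, the path continues as $\mathcal F_{r-1}(y'+1)$. Induction on $r$, starting from the trivial case $r=0$, shows that $\sup\mathcal F_r(y)\le_{\rm st}\sup\mathcal F_{r+1}(\tilde y)$ whenever $y\le\tilde y$.

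Let $y=-d\le0$, and compare the densities (3) for $r$ and $r+1$. By Lemma 3(c), the second is at most the first on $(0,\ell)$. Hence $\sigma$ increases stochastically.

The difference between the densities of $s$ is positive on $(\ell,\ell+1)$. For $s<\ell$, it has the sign of $\phi_d(\sigma+1)-\lambda\phi_d(\sigma)$ at $\sigma=\ell-s$. By Lemmas 2 and 3(b), this expression is nonpositive exactly on an interval containing $\sigma=\ell$. By T4, $s$ also increases stochastically.

By T3, we can couple the paths so that both durations increase. Lemma 1, applied to the two conditionally independent pieces, finishes the proof. □

### B.3 Proof of Proposition 1

Write $\kappa_m(y)=\pi_{m+1}(y)/\pi_m(y)$. The sequence $\kappa_m(0)=(1+1/m)^m$, with $\kappa_0(0)=1$, is increasing.

**Lemma 5.** *For $m\ge0$ with $m+y>0$, we have $\kappa_m(y)\ge\kappa_m(0)$. As a function of $m$, $\kappa_m(y)$ is first nonincreasing and then nondecreasing.*

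*Proof.* The first claim is clear for $m=0$. Otherwise it is the AM–GM inequality for $m$ copies of $(m+y)/m$ and one copy of 1.

For the second, treat $m$ as real and put $w=m+y$. The derivative of $\log\kappa_m(y)$ is
$$L=\log\Big(1+\frac1w\Big)+\frac{y}{w(w+1)}-\frac1{m+1},$$
which tends to 0 as $m\to\infty$. With $M=m+1$ and $c=y-1$,
$$\begin{aligned}w^2(w+1)^2M^2L'&=-w^3+(3y+2)(y-1)w^2-(1-y)(1+3y-2y^2)w-y(1-y)^2\\&=-M^3+c(3c+2)M^2+2c(c+1)(2c+1)M+c^2(c+1)^2.\end{aligned}$$
For $0\le y\le1$, the first form has no positive coefficient. For $y<0$, it has one sign change, since a positive $w^2$ coefficient forces $y<-2/3$ and hence a positive $w$ coefficient. For $y>1$, the second form has one sign change.

By Descartes' rule, $L$ increases on a possibly empty initial interval and then decreases to 0. Its sign can therefore change only from negative to positive. □

Fix $y$ and $r$ with $\ell=r+y>0$. Write $\mathbb P_r$ for the law of $\mathcal B_r(y)$, and use primes for variables under $\mathbb P_{r+1}$.

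**The last excursion** Let $I$ count the jumps after the last visit to 0 in $(0,\ell)$, with $I=0$ if there is no such visit. Then
$$\mathbb P_r(I=0)=\frac{g_r(y)}{\pi_r(y)},\qquad\mathbb P_r(I=j)=\frac{g_j(0)\,\pi_{r-j}(y)}{\pi_r(y)}\quad(1\le j\le r,\ j<\ell).$$
The difference $\mathbb P_{r+1}(I=j)-\mathbb P_r(I=j)$ is nonpositive at $j=0$, by (2) or Lemma 3(a). On the rest of the support of $\mathbb P_r$, it has the sign of $\kappa_{r-j}(y)-\kappa_r(y)$. Beyond that support it is nonnegative. Lemma 5 and T4 give $I\le_{\rm st}I'$.

For $1\le j\le r$, we also have $g_{j+1}(0)/g_j(0)=(1+1/j)^{j-1}\le\kappa_r(y)$. Hence $\mathbb P_{r+1}(I=j+1)\le\mathbb P_r(I=j)$ for all $j\ge1$, and so $I'\le_{\rm st}I+1$. By T3, we can arrange that $I'\in\{I,I+1\}$.

**All excursions** Let $J$ count the jumps after the first visit to 0 at a positive time. We show by induction on $r$ that $J\le_{\rm st}J'$, using the coupling just constructed.

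- If $I=0$, then $J=0$.
- If $I'=I+1\ge2$, the bridges preceding the last excursions have the same law, and we take them equal.
- If $I'=I\ge1$, those bridges are $\mathcal B_{r-I}(y)$ and $\mathcal B_{r-I+1}(y)$, and the induction hypothesis applies.

Next,
$$\mathbb P_r(r-J=i)=g_i(y)\,\pi_{r-i}(0)/\pi_r(y).$$
For $i\le r$, replacing $r$ by $r+1$ multiplies this probability by $\kappa_{r-i}(0)/\kappa_r(y)\le1$. Thus $r-J\le_{\rm st}r+1-J'$. By T3, there is a coupling with $J'\in\{J,J+1\}$.

**Conclusion** Given $J$, the bridge is $\mathcal F_{r-J}(y)$ followed by an independent $\mathcal B_J(0)$. Under the last coupling, one of these pieces gains a jump, and the other can be left unchanged. Lemma 4 handles growth of the first piece.

When $y=0$ we have $J<r$, so induction on $r$ handles growth of the second piece. This proves the proposition for $y=0$. That case then handles the second piece for every $y$. □

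## C SAMPLE FIXED POINTS

### C.1 Proof of Proposition 2

Put $S_k=1-\Phi^{(k)}$. By induction, $S_k$ is positive at every censored value, and $S_k(u)>S_k(U_j)$ whenever $u<U_j$ and $\delta_j=1$. Hence (1) is Efron's iteration
$$S_{k+1}(u)=\frac1n\#\{j:U_j>u\}+\frac1n\sum_{U_j\le u,\ \delta_j=0}\frac{S_k(u)}{S_k(U_j)}.$$
It converges to the KM survival function on $[0,U_{(n)})$ (Bačák, 2026, Theorem 3.2).

At $u=U_{(n)}$, the recursion is affine in $S_k(u)$ and has the same slope as just to the left. That slope has a limit below 1, because the intercept on the left is positive. So $S_k(U_{(n)})$ converges to the self-consistent value, which is the KM value. For $u\ge U_{(n)}$, each step multiplies $S_k(u)$ by a factor that does not depend on $u$. Thus $S_k$ stays proportional to $1-u$ there. □

### C.2 A differential inequality

For $r\ge1$, $\ell>0$, $b\ge0$ and $X\le\ell+b$, let $s_1<\dots<s_r$ be uniform order statistics on $[0,\ell]$. Define
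$$\Psi_r(\ell,X,b)=\mathbb P\Big\{\max_j\,(jX/r-s_j)>b\Big\},\qquad\Psi_0(\ell,X,b)=\mathbb I(X>b).$$
In particular, $\Psi_n(1,1,\epsilon)=\mathbb P(D_n^+>\epsilon)$.

**Lemma 6.** *Let $W_r(c)=(\ell-c)^r\,\Psi_r(\ell-c,X-c,b)$ for $0\le c<\ell$. For $r\ge1$, $W_r$ is Lipschitz and $W_r'+rW_{r-1}\le0$ almost everywhere.*

*Proof.* With $v=\ell+b$,
$$W_r(c)=(\ell-c)^r-r!\,\big|\mathcal P_r\big(v-c;(X-c)/r,b\big)\big|,$$
which is Lipschitz. The case $r=1$ follows from $W_1(c)=(X-c-b)_+$. If $X-c<b$, both terms vanish. If $X=v$, then $W_r(c)=(\ell-c)^r$ and the claim is clear.

Absorbing $c$ into $\ell$ and $X$, we may assume $c=0$, $r\ge2$ and $b<X<v$. We may also exclude the single point at which $X/r=b$. Put $m=r-1$, $a=X/r$ and $a'=X/m$. We must show that
$$\Big(\partial_v+\frac1r\partial_a\Big)|\mathcal P_r(v;a,b)|\le|\mathcal P_m(v;a',b)|.\tag{6}$$

Each derivative is a sum of facet volumes weighted by the speeds of the facets. The facet $t_r=v$ gives $\partial_v|\mathcal P_r|=|\mathcal P_m(v;a,b)|$. For $1\le k\le m$, deleting the fixed coordinate from the facet $t_{k+1}=(k+1)a$ gives
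$$\mathcal Q_k=\{t\in\mathcal P_m(v;a,b):\ t_k\le(k+1)a,\ \ t_i\ge(i+1)a\text{ for }i>k\}.$$
Dropping the facet $t_1=a$, we get $-\partial_a|\mathcal P_r|\ge\sum_k(k+1)|\mathcal Q_k|$.

Since $ia'\le(i+1)a$, the sets $\mathcal Q_k$ cover $\mathcal P_m(v;a,b)\setminus\mathcal P_m(v;a',b)$. Within $\mathcal Q_k$, a constraint $t_i\ge ia'$ can fail only for $i\le k$. The set $\mathcal Q_k$ is a product whose first factor is $\mathcal P_k((k+1)a;a,b)$.

When $b=0$, T1 shows that the fraction of this factor satisfying all the constraints $t_i\ge ia'$ is
$$\frac{(k+1)a-ka'}{a}=1-\frac km.$$
By T2, conditioning on $t_1\ge b$ can only increase this fraction. Therefore
$$|\mathcal P_m(v;a,b)|-|\mathcal P_m(v;a',b)|\le\sum_k\frac km|\mathcal Q_k|\le\sum_k\frac{k+1}r|\mathcal Q_k|\le-\frac1r\partial_a|\mathcal P_r|,$$
which is (6). □

### C.3 Proof of Theorem 2

**Reduction to uniform $U$** Write $U=Q(V)$, where $Q$ is the quantile function of $U$ and $V$ is uniform, randomizing within atoms. By A.2, an event value is almost surely not an atom of $U$. Hence $\hat\Phi\circ Q$ is a product-limit map for the pairs $(V_i,\delta_i)$, and it has the same population calibration map. We may thus assume that $U$ is uniform. Let $\eta(u)=\mathbb P(\delta=0\mid U=u)$.

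**The error process** Put $\hat S=1-\hat\Phi$. For $u\le U_{(n)}$, define
$$\ell(u)=1-u,\qquad X(u)=\hat S(u)\Big(1-\int_0^u\frac\eta{\hat S}\Big),\qquad R(u)=\ell(u)-X(u).$$
Between observations, $X'=-\eta$. At an event with $r$ subjects at risk, $X$ is multiplied by $1-1/r$. At a censored observation it is unchanged. We claim that
$$\begin{aligned}\Delta^+(H_{\hat\Phi})&\le M^+:=\max\Big\{\sup_{u<U_{(n)}}\{-R(u)\},\ X(U_{(n)})\Big\},\\ \Delta^-(H_{\hat\Phi})&\le M^-:=\max\Big\{\sup_{u<U_{(n)}}R(u),\ \ell(U_{(n)})\Big\}.\end{aligned}\tag{7}$$

For $x<1$, let $u_x=\sup\{u:\hat S(u)\ge1-x\}$. The definition of $q$ gives
$$x-H_{\hat\Phi}(x)=1-u_x-(1-x)\Big(1-\int_0^{u_x}\frac\eta{\hat S}\Big).$$
If $u_x<U_{(n)}$, this lies between $R(u_x-)$ and $R(u_x)$. Otherwise, split the integral at $U_{(n)}$. The expression becomes $\gamma-\theta X(U_{(n)}-)$ with $0\le\gamma\le\ell(U_{(n)})$ and $0\le\theta\le1$. If the last observation is censored, $X$ is continuous there. If it is an event, $\gamma=\ell(U_{(n)})$. In each case (7) follows.

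**Reduction to blocks** Divide $[0,1]$ into $m$ equal cells. In each cell, let $\eta_m=1$ on an initial interval whose length is the integral of $\eta$ over the cell, and let $\eta_m=0$ elsewhere. Couple the samples so that each observation keeps its cell and its indicator.

Almost surely, the ordering of the sample is unchanged for large $m$. The order statistics converge, and $\int_0^u\eta_m\to\int_0^u\eta$ uniformly. Since $R$ is monotone between observations, the corresponding variables $M_m^\pm$ converge to $M^\pm$. By Fatou's lemma, it suffices to bound $\mathbb P(M^\pm>\epsilon)$ when $[0,1]$ consists of finitely many blocks on which $\eta$ is 0 or 1.

**A supermartingale** Fix a sign and $\epsilon>0$. At each block boundary $u$, let $\Lambda$ be the conditional probability of $M^\pm>\epsilon$ given the past, computed as if $\eta$ vanished after $u$. Initially $\Lambda=\mathbb P(D_n^+>\epsilon)$, and finally $\Lambda=\mathbb I(M^\pm>\epsilon)$.

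By the tower property, a block with $\eta=0$ preserves the conditional mean of $\Lambda$. Also, $\Lambda$ is constant once the threshold has been exceeded or no subject remains. Otherwise, $r\ge1$ subjects remain, and their ordered distances $s_j$ from 1 are uniform order statistics on $[0,\ell]$.

Without further censoring, the future contribution to $M^+$ is $\max_j(jX/r-s_j)$. The contribution to $M^-$ is $\max_j\{s_j-(j-1)X/r\}$. Reflecting $[0,\ell]$ shows that the latter has the law of $R+\max_j(jX/r-s_j)$. Hence
$$\Lambda=\Psi_r(\ell,X,b),\qquad b=\epsilon\ \text{ for }M^+,\qquad b=\epsilon-R\ \text{ for }M^-.$$
In both cases $b\ge0$ and $X\le\ell+b$.

Consider a block of length $c$ with $\eta=1$. Both $\ell$ and $X$ decrease at unit speed, so $R$ and $b$ stay fixed. If the last subject leaves after time $t\le c$, then for either sign $M^\pm>\epsilon$ exactly when $X-t>b$. The conditional mean of $\Lambda$ at the end of the block is therefore
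$$\ell^{-r}\Big[\sum_{k=1}^r\binom rk c^{r-k}W_k(c)+\int_0^c rt^{r-1}W_0(t)\,dt\Big].$$
At $c=0$ this is the current value of $\Lambda$. By Lemma 6, its derivative in $c$ is
$$\ell^{-r}\sum_{k=1}^r\binom rk c^{r-k}\{W_k'(c)+kW_{k-1}(c)\}\le0.$$
Thus $\Lambda$ is a supermartingale, and $\mathbb P(M^\pm>\epsilon)\le\mathbb P(D_n^+>\epsilon)$.

Without censoring, $\hat\Phi$ is the empirical distribution function and $\Delta^\pm(H_{\hat\Phi})=D_n^\mp$, which gives equality. Finally, Massart (1990) proved that $\mathbb P(D_n^+>\epsilon)\le e^{-2n\epsilon^2}$ whenever the right side is at most $1/2$. A union bound gives the exponential inequality in that range, and outside it the inequality is trivial. □

## D PROOF OF COROLLARY 2

Given $N$, the retained pairs are i.i.d. and satisfy A.1 and A.2. Apply Theorem 2 to them. Since $0\le q\le1$, passing to the conditional law at $\boldsymbol z$ changes the calibration map by at most $\beta_{\boldsymbol z}$. This proves the first claim.

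For the second, drop the subscript $\boldsymbol z$. Put $\hat S=1-\hat F^*$, $\bar G=1-G$ and $e=\hat F^*-F$. If $\hat S(t)=0$, then
$$\bar G(t)|e(t)|=\mathbb P(Y>t)\le1-H^*(1-)\le\epsilon.$$

Otherwise, let $x=\hat F^*(t)$, and replace the indicator in $q(x;\hat F^*(Y),\delta)$ by $\mathbb I(Y\le t)$. The resulting expectation lies between $H^*(x-)$ and $H^*(x)$, where $H^*(0-)=0$. It therefore equals $x-\rho(t)$ with $|\rho(t)|\le\epsilon$. As in Appendix B.1 of Anonymous (2026), independence gives
$$\rho(t)=\bar G(t)e(t)+\hat S(t)A(t),\qquad A(t)=\int_{[0,t]}\frac e{\hat S}\,dG.$$
The product rule yields $d(A/\bar G)=(\rho/\hat S)\,d(1/\bar G)$. Since $\hat S$ is nonincreasing,
$$|\hat S(t)A(t)|\le\epsilon\,\bar G(t)\Big\{\frac1{\bar G(t)}-1\Big\}=\epsilon\,G(t).$$
Hence $\bar G(t)|e(t)|\le\epsilon\{1+G(t)\}$. □
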